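\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\L}{\mathcal{L}}

\title{A Short Proof of Finite Sample Bounds\\ for Learning with Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score matching fits a continuous exponential family to data without evaluating a partition function. Smedira, Jayakumar, Misra, Vuffray and Lokhov recently gave a non-asymptotic guarantee for this method: for a polynomial energy of degree $d$ in $n$ variables, polynomially many samples suffice to recover the coefficients of the maximal factors. We give a short, self-contained proof of their theorem. Interpolation expresses each such coefficient through the values of the score at a few small translates of a typical point, and these translations change the density by at most a constant factor. The proof also sharpens the theorem. The factor $n^{d+1}$ in the sample bound becomes polylogarithmic, and the exponent of the model-dependent factor drops from $O(d^2w)$ to $O(d)$, where $w$ is the interaction order.
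\end{abstract}

\section{Introduction}

Many models of interacting real variables specify a density only up to normalization,
\[
p_\theta(x)\propto\exp\Big(\sum_{k}\theta_k x^k\Big),\qquad x\in\R^n,
\]
where the sum runs over a set of monomials. The monomials whose sets of variables are maximal under inclusion determine which variables interact, so their coefficients are the natural target of structure learning. The likelihood is hard to use for this purpose because it involves the normalizing constant. Score matching \citep{hyvarinen} fits the derivatives of $\log p_\theta$ instead, and for these models it is a convex quadratic program.

Several works quantify how many samples score matching needs. \citet{koehler} relate its efficiency to isoperimetric constants, and \citet{pabbaraju} prove asymptotic bounds for polynomial energies. The closest work to ours is \citet{smedira}, whose main theorem is a finite sample bound for the maximal coefficients, assuming only an $\ell_1$-bound on the parameters and a tail condition. Their proof is the only one we know of. It bounds the curvature of the loss by passing to a uniform distribution on a small box around a conditional mode, centering the basis functions on that box, and splitting the curvature into orthogonal parts. The remaining Gram matrix is embedded in a tensor product, whose eigenvalues are controlled through the integrality of determinants. Separate concentration bounds then handle the gradient and the Hessian of the empirical loss.

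In this work we prove the same theorem without these constructions. The idea is already visible for quadratic energies. There the error $S$ in the $i$-th coordinate of the score is an affine function, and the error in the coefficient of $x_ix_j$, $j\ne i$, equals
\[
\frac{S(x+he_j)-S(x)}{h}\qquad\text{at every point }x.
\]
For small $h$ and typical $x$, the densities at $x$ and $x+he_j$ are comparable. Averaging over typical $x$ therefore bounds the coefficient error by a multiple of $\E|S|$. For higher degrees we replace the difference quotient by Lagrange interpolation. The samples enter only once, through the accuracy of their empirical moments.

We keep three ideas from \citet{smedira}: the reduction to a lower bound on the mean squared error of the local score, the freezing of all variables outside a maximal factor, and the slow variation of the density at small scales. Our contribution is to combine them through interpolation and translation.

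\subsection{Further related work}

\paragraph{Discrete graphical models}
\citet{klivans} recover the maximal monomials of a binary Markov random field from a small prediction error, using the fact that flipping a few coordinates changes probabilities by a bounded factor. Our Lemma~\ref{lem:coef} is a continuous counterpart of their argument, with small translations in place of flips. \citet{vuffray} treat general discrete models using centered basis functions on maximal cliques.

\paragraph{Estimation under $\ell_1$ constraints}
Bounding the excess of a quadratic risk over an $\ell_1$-ball by the largest error in an empirical moment is a standard argument, found for example in \citet{greenshtein}. We apply it in Section~\ref{sec:curv}. Uniform convergence of the score matching loss is also used by \citet{koehler}. \citet{lin} prove that $\ell_1$-regularized score matching recovers sparse graphs under irrepresentability conditions, which are not assumed here.

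\paragraph{Interpolation on a simplex}
The interpolation basis in Section~\ref{sec:family} is the classical Lagrange basis on a simplex from finite element theory; see \citet{nicolaides}. We verify the properties that we use.

\section{Problem Formulation and Main Results}

This section recalls the setting of \citet{smedira} and states their theorem, followed by the sharper form that our proof gives.

\subsection{Exponential Families}

Let $d\ge2$. For $k\in\Z_{\ge0}^n$ write $x^k=\prod_jx_j^{k_j}$, $|k|=\sum_jk_j$ and $\partial k=\{j:k_j>0\}$. A family is given by a set $\K$ of multi-indices with $|k|\le d$, called \emph{factors}. Put $\K_j=\{k\in\K:j\in\partial k\}$ and $w=\max_{k\in\K}|\partial k|$. For $B\ge1$ let
\[
\Theta=\Big\{\theta\in\R^{\K}:\ \sum_{k\in\K_j}|\theta_k|\le B\ \text{ for all } j\in[n]\Big\}.
\]
The data come from a probability density $p(x)\propto\exp(\sum_{k\in\K}\theta_k^*x^k)$ on $\R^n$ with $\theta^*\in\Theta$. We write $\E$ for expectation under $p$, and assume the following throughout.

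\begin{condition}\label{cond}
There are $\kappa>0$ and $C_t\ge\max\{(\ln2/\kappa)^{1/(d-1)},1\}$ such that $x\sim p$ satisfies $\Pr(\|x\|_\infty>s)\le\exp(-\kappa s^{d-1})$ for all $s\ge C_t$.
\end{condition}

\citet{smedira} also require that $B$ and $C_t$ be integers and that $C_t\le e^n$. We do not need these requirements. Taking $s=r^{1/(d-1)}C_t$ in Condition~\ref{cond} gives
\begin{equation}\label{eq:tail}
\Pr\big((\|x\|_\infty/C_t)^{d-1}>r\big)\le2^{-r}\qquad(r\ge1).
\end{equation}
In particular, every polynomial is integrable under $p$, and the cube $Q=[-C_t,C_t]^n$ has probability at least $1/2$. We express constants as powers of
\[
\Lambda=dBC_t^d\ \ge2,
\]
and make no attempt to optimize the numerical exponents.

\subsection{Maximal Factors}

A factor $k\in\K$ is \emph{maximal} if no $k'\in\K$ has $\partial k\subsetneq\partial k'$. We denote by $\hat\K_i$ the set of maximal factors $k$ with $i\in\partial k$.

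\subsection{Score Matching}

For a vertex $i\in[n]$, the local score and the local loss are the polynomials
\[
S_\theta(x)=\frac{\partial}{\partial x_i}\sum_{k\in\K}\theta_kx^k=\sum_{k\in\K_i}k_i\theta_kx^{k-e_i},
\qquad
\L_i(\theta,x)=\frac{\partial S_\theta}{\partial x_i}(x)+\frac12S_\theta(x)^2,
\]
where $e_i$ is the $i$-th unit vector. The score is linear in $\theta$, and we suppress its dependence on $i$. Given independent samples $x^{(1)},\dots,x^{(M)}\sim p$, let $\hat\E$ denote the average over the samples. The population and empirical losses are $\L_i(\theta)=\E\,\L_i(\theta,x)$ and $\hat\L_i(\theta)=\hat\E\,\L_i(\theta,x)$.

\subsection{Main Results}

The following is Theorem 1 of \citet{smedira}.

\begin{theorem}[Family Structure Learning]\label{thm:main}
There is $M^*=(dBC_t^d)^{O(d^2w)}$ with the following property. Let $i\in[n]$, $\rho\ge1$, $0<\epsilon\le1$ and $M\ge\rho\,n^{d+1}M^*/\epsilon^2$, and let $\hat\theta$ minimize $\hat\L_i$ over $\Theta$. Then, with probability greater than $1-1/(\rho nC_t)$, all $k\in\hat\K_i$ satisfy $(\hat\theta_k-\theta_k^*)^2\le\epsilon$.
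\end{theorem}

We obtain it, with $M^*=(dBC_t^d)^{55d}$, from the next statement. Both are proved in Section~\ref{sec:family}.

\begin{theorem}[Polylogarithmic Sample Bound]\label{thm:log}
Let $\epsilon>0$ and $0<\delta\le1$, and suppose that
\[
M\ge(dBC_t^d)^{50d}\;\frac{\ln^5(2n/\delta)}{\epsilon^2}.
\]
Then, with probability greater than $1-\delta$, we have $(\hat\theta_k-\theta_k^*)^2\le\epsilon$ simultaneously for all $i\in[n]$, all minimizers $\hat\theta$ of $\hat\L_i$ over $\Theta$, and all $k\in\hat\K_i$.
\end{theorem}

In both theorems the tail parameter $C_t$ may itself grow with $n$. We also note that the last lemma in Appendix C of \citet{smedira}, which completes their proof, requires a factor $n^{2d+1}$ in the number of samples. Our proof gives Theorem~\ref{thm:main} with the factor $n^{d+1}$, as stated.

\section{Curvature Analysis}\label{sec:curv}

In this section we bound the error in the fitted score by the error in the empirical moments. Fix $i$, let $\hat\theta$ minimize $\hat\L_i$ over $\Theta$, and put $\Delta=\hat\theta-\theta^*$.

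We start with the integration by parts of \citet{hyvarinen}. For any $\theta$, the smooth function $S_\theta\,p$ is integrable on $\R^n$, and so is its $x_i$-derivative $(\partial S_\theta/\partial x_i+S_\theta S_{\theta^*})\,p$. The derivative therefore integrates to zero. Hence $\L_i(\theta)=\E[\frac12S_\theta^2-S_\theta S_{\theta^*}]$, and
\begin{equation}\label{eq:excess}
\L_i(\hat\theta)-\L_i(\theta^*)=\tfrac12\,\E S_\Delta^2 .
\end{equation}

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm satisfies $\|P_1P_2\|\le\|P_1\|\|P_2\|$. If $\theta\in\Theta$, then $S_\theta$ has degree at most $d-1$ and norm at most $dB$. So $\L_i(\theta,\cdot)$ has degree at most $2d-2$ and norm at most $d^2B+\frac12d^2B^2\le2d^2B^2$. It follows that
\[
|\hat\L_i(\theta)-\L_i(\theta)|\le2d^2B^2\tau\quad\text{for all }\theta\in\Theta,
\qquad\text{where}\quad
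\tau=\max_{|\alpha|\le2d-2}|\hat\E x^\alpha-\E x^\alpha| .
\]
Since $\hat\L_i(\hat\theta)\le\hat\L_i(\theta^*)$, Equation~\eqref{eq:excess} gives
\begin{equation}\label{eq:score}
\E S_\Delta^2\le8d^2B^2\tau .
\end{equation}
Here the samples, and hence $\Delta$, are held fixed in the expectation. The only probabilistic estimate we need is the following routine bound, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:mom}
Let $0<\delta\le1$ and $L=\ln(2n/\delta)$. With probability greater than $1-\delta$,
\[
\tau\le100\,C_t^{2d}\,(4dL)^{5/2}/\sqrt M .
\]
\end{lemma}

\section{Recovery of Family Structure}\label{sec:family}

It remains to show that a small error in the score forces a small error in each maximal coefficient. Fix $i\in[n]$ and $k\in\hat\K_i$, and let $c=\partial k$, so that $|c|\le d$.

\subsection{Small Translations}

Define a step size and a grid by
\[
h=\frac1{d\Lambda},\qquad U=\{u\in\Z_{\ge0}^{c}:\ |u|\le d-1\}.
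\]
We regard each $u\in U$ as a vector in $\R^n$ that vanishes outside $c$. The grid has $\binom{d-1+|c|}{|c|}\le4^d$ points.

Let $x\in Q$ and $u\in U$. Since $\|hu\|_1\le1/\Lambda\le1/d$, every point $z$ of the segment from $x$ to $x+hu$ has $\|z\|_\infty\le(1+1/d)C_t$. As $\theta^*\in\Theta$, each partial derivative of $\log p$ at such a point has absolute value at most $dB(1+1/d)^{d-1}C_t^{d-1}\le e\Lambda$. So $\log p$ changes by at most $e$ along the segment. Since $e^e<16$,
\begin{equation}\label{eq:shift}
p(x)\le16\,p(x+hu)\qquad(x\in Q,\ u\in U).
\end{equation}

\subsection{Bounds for Maximal Coefficients}

\begin{lemma}\label{lem:coef}
Every $\Delta\in\R^{\K}$ satisfies $|\Delta_k|\le\Lambda^{7d}\,\E|S_\Delta|$.
\end{lemma}

\begin{proof}
Fix $x\in Q$. Freezing the coordinates outside $c$ gives a polynomial $g(y)=S_\Delta(y,x_{\setminus c})$ in $y\in\R^c$ of degree at most $d-1$. A factor $k'\in\K_i$ contributes to the monomial $y^{k-e_i}$ of $g$ only if $k'$ agrees with $k$ on $c$. In that case $\partial k'\supseteq c$, so maximality gives $\partial k'=c$ and $k'=k$. The coefficient of this monomial is therefore $k_i\Delta_k$, and $|\Delta_k|\le\|g\|$.

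We now interpolate $g$ on the translated grid $x_c+hU$. Put $t_j=(y_j-x_j)/h$ for $j\in c$, and define
\[
\ell_u(y)=\binom{d-1-\sum_{j\in c}t_j}{d-1-|u|}\prod_{j\in c}\binom{t_j}{u_j}\qquad(u\in U),
\]
where $\binom tm=t(t-1)\cdots(t-m+1)/m!$. At $t=v\in U$ this vanishes unless $v_j\ge u_j$ for all $j$ and $|v|\le|u|$, that is, unless $v=u$. At $t=u$ it equals $1$. The $\ell_u$ are thus linearly independent polynomials of degree $d-1$. There are as many of them as there are monomials in $y$ of degree at most $d-1$, so they form a basis, and
\[
g=\sum_{u\in U}S_\Delta(x+hu)\,\ell_u .
\]
Up to division by a positive integer, $\ell_u$ is a product of $d-1$ factors of the form $t_j-a$ or $a-\sum_jt_j$ with $0\le a<d$. As a polynomial in $y$, each $t_j$ has norm at most $2C_t/h$, so each factor has norm at most $d+2dC_t/h\le3d^2C_t\Lambda\le\Lambda^5$. Consequently
\[
|\Delta_k|\le\|g\|\le\Lambda^{5d-5}\sum_{u\in U}|S_\Delta(x+hu)|\qquad\text{for every }x\in Q.
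\]

Multiply by $p(x)$ and integrate over $Q$. Using $\Pr(Q)\ge1/2$ and Equation~\eqref{eq:shift}, we get
\[
\tfrac12|\Delta_k|\le16\,\Lambda^{5d-5}\sum_{u\in U}\int_Q|S_\Delta(x+hu)|\,p(x+hu)\,dx\le16\cdot4^d\Lambda^{5d-5}\,\E|S_\Delta| .
\]
The lemma follows because $32\cdot4^d\le\Lambda^{2d+5}$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Suppose that the event of Lemma~\ref{lem:mom} occurs. This event does not depend on $i$, $\hat\theta$ or $k$. For $\Delta=\hat\theta-\theta^*$ and $k\in\hat\K_i$, Lemma~\ref{lem:coef}, the Cauchy--Schwarz inequality and Equation~\eqref{eq:score} give
\[
\Delta_k^2\le\Lambda^{14d}\,\E S_\Delta^2\le8d^2B^2\Lambda^{14d}\,\tau\le800\,(4d)^{5/2}\Lambda^{14d+2}\sqrt{L^5/M}.
\]
We have $800(4d)^{5/2}\le2^{15}d^3\le\Lambda^{18}$, and $\sqrt{L^5/M}\le\epsilon\Lambda^{-25d}$ by hypothesis. Since $d\ge2$, we conclude that $\Delta_k^2\le\Lambda^{20-11d}\epsilon\le\epsilon/4$.
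\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M^*=\Lambda^{55d}$ and $\delta=1/(\rho nC_t)$. Then $L=\ln(2n/\delta)$ satisfies
\[
L^5\le5!\,e^L=240\,C_t\,\rho\,n^2\le\Lambda^{5d}\rho\,n^{d+1}.
\]
So $M\ge\rho\,n^{d+1}M^*/\epsilon^2$ implies the hypothesis of Theorem~\ref{thm:log}.
\end{proof}

Exact minimization is not needed. If $\hat\theta\in\Theta$ has empirical loss within $\eta$ of the minimum, the right side of Equation~\eqref{eq:score} increases by $2\eta$. Both theorems therefore remain true whenever $\eta\le\epsilon\Lambda^{-14d}/4$.

\section{Conclusion}

The family structure theorem of \citet{smedira} follows from the concentration of empirical moments and one interpolation identity, integrated against a slowly varying density. The same argument shows that the dimension enters the sample bound only through $C_t$ and a power of $\ln(2n/\delta)$. Maximality is used once, to ensure that freezing the other variables leaves the target coefficient unchanged. We have not considered non-maximal coefficients, which \citet{smedira} treat separately for multi-linear models. The optimal dependence on $\epsilon$ and on the logarithmic factor remains to be determined.

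\appendix

\section{Moment Concentration Bounds}\label{app}

We use two textbook inequalities \citep[Chapters 4 and 6]{ledoux}. Let $q\ge2$ be an even integer and write $\|Z\|_q=(\E|Z|^q)^{1/q}$. Let $Z_1,\dots,Z_M$ be independent copies of a variable $Z$ with $\|Z\|_q<\infty$, and let $\sigma_1,\dots,\sigma_M$ be uniform signs, independent of each other and of the $Z_m$. The symmetrization inequality and Khintchine's inequality state that
\[
\Big\|\sum_m(Z_m-\E Z)\Big\|_q\le2\Big\|\sum_m\sigma_mZ_m\Big\|_q,
\qquad
\Big\|\sum_m\sigma_ma_m\Big\|_q\le\Big(q\sum_ma_m^2\Big)^{1/2}\quad(a\in\R^M).
\]
(The constant in the second follows by expanding the $q$-th power and replacing the signs by standard Gaussians.) Applying the second conditionally on the $Z_m$, and then the triangle inequality for $\|\cdot\|_{q/2}$, gives
\begin{equation}\label{eq:mz}
\Big\|\frac1M\sum_mZ_m-\E Z\Big\|_q\le\frac{2\sqrt q}{M}\Big\|\sum_mZ_m^2\Big\|_{q/2}^{1/2}\le2\sqrt{\frac qM}\,\|Z\|_q .
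\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Take $q=2\lceil dL\rceil$. Since $dL\ge2\ln2>1$, we have $2dL\le q\le4dL$. Let $Y=\max\{1,\|x\|_\infty/C_t\}^{d-1}$. By Equation~\eqref{eq:tail}, $\Pr(Y>r)\le2^{1-r}$ for all $r\ge0$, so
\[
\E Y^{2q}\le\int_0^\infty2q\,r^{2q-1}\,2^{1-r}\,dr=\frac{2\,(2q)!}{(\ln2)^{2q}}\le(4q)^{2q}.
\]
If $|\alpha|\le2d-2$, then $|x^\alpha|\le C_t^{2d}Y^2$, and hence $\|x^\alpha\|_q\le16q^2C_t^{2d}$. Equation~\eqref{eq:mz} and Markov's inequality for the $q$-th moment give
\[
\Pr\Big(|\hat\E x^\alpha-\E x^\alpha|>100\,C_t^{2d}q^{5/2}/\sqrt M\Big)\le\Big(\frac{32}{100}\Big)^q\le e^{-q}\le\Big(\frac\delta{2n}\Big)^{2d}.
\]
There are at most $(n+1)^{2d-2}<(2n)^{2d}$ such multi-indices $\alpha$. By the union bound, the probability that any of these events occurs is less than $\delta^{2d}\le\delta$. Since $q\le4dL$, the lemma follows.
\end{proof}

\end{document}
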